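# A SHORT PROOF OF GLOVER'S THEOREM ON INTEGER PROGRAMMING OVER A FINITE GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that Glover's algorithm solves the group minimization problem with positive costs, generating at most one solution per group element, each optimal for its own right-hand side. The algorithm is read as a merge of sorted queues, after which two brief lemmas suffice. One more lemma justifies the accelerated algorithm. Glover's bound on the variables over all right-hand sides follows, for nonnegative costs, by counting.

## 1. Introduction

We consider the problem

$$
\text{(I)}\qquad \text{Minimize } cx=\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \alpha(x)=\sum_{j=1}^n \alpha_jx_j=\alpha_0,\quad x\in\mathbb N^n .
$$

Here $\alpha_0,\dots,\alpha_n$ belong to an abelian group of order $D$, and $\mathbb N=\{0,1,2,\dots\}$. A small instance, used below for illustration, is

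$$
\text{(I}'\text{)}\qquad \text{Minimize } 2x_1+5x_2\quad\text{subject to}\quad x_1+3x_2\equiv 4 \pmod 7,\quad x\in\mathbb N^2 .
$$

Problem (I) is Gomory's relaxation of a linear integer program [7].

Glover [6] gave an algorithm for (I). His main result, Theorem 1 of [6], states that it finds an optimal solution or detects infeasibility after generating at most $D$ vectors, each optimal for its own right-hand side. We give a short, self-contained proof, with his tie-breaking rule, dominance tests and upper bounds included. We also prove his Theorems 2 and 3, keeping his numbering.

As in [6], we assume that **all $c_j$ are positive**, except in § 7. There Theorem 3 is proved for all nonnegative costs, and Glover's reduction of nonnegative rational costs to positive ones is justified.

## 2. Earlier methods and proofs

Gomory [7] solved (I) by dynamic programming. It is also a shortest path problem, and Chen and Zionts [3] compare several specialized methods. Running Dijkstra's algorithm [4] with one queue per arc length is the idea of Orlin, Madduri, Subramani and Williamson [9]. Beihoffer, Hendry, Nijenhuis and Wagon [1] exploit the freedom to use generators in a fixed order. Neither device alone settles the validity of Glover's method, which can fail under other tie-breaking rules [6, § 3].

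The only earlier proof for this algorithm that we know is Glover's. It uses an auxiliary algorithm that never discards anything and never stops. His Lemmas 1–3 show that this enumerates all of $\mathbb N^n$, without repetition and in a certain order. His Lemma 4 compares two runs to show that a pruned run is a subsequence of the full one, and his Lemma 5 shows that the pruning is safe. Our proof needs no auxiliary enumeration and no comparison of runs. A single invariant, Lemma 2, does the work of his first four lemmas.

The other ingredients are known. The order we use is that of Glover's Lemma 3. Our Lemma 1 is the exchange in his Lemma 5, now familiar as the fact that optimal solutions with consistent tie-breaking form a down-set [11, § 3], [10, Remark 3.4]. Building such a set in increasing order is the scheme of Faugère, Gianni, Lazard and Mora [5]. The closest argument to ours is that of Borges-Quintana, Borges-Trenard, Márquez-Corbella and Martínez-Moro [2, Theorems 3.1 and 3.2] for coset leaders of binary codes. It uses the induction that ends our proof of Theorem 1, but for an algorithm that explicitly sorts its candidates and removes duplicates. Our Lemma 3 reworks Glover's Lemmas 6 and 7. None of these results is assumed below.

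## 3. Basic form of the algorithm

All vectors lie in $\mathbb N^n$, $e_j$ is the $j$th unit vector, and $x\le y$ is meant componentwise. Let $\rho(x)$ be the position of the first nonzero component of $x$, with $\rho(0)=n$. The *successors* of $x$ are the vectors $x+e_j$ with $j\le\rho(x)$. Each $y\ne0$ is a successor of exactly one vector, its *predecessor* $y-e_{\rho(y)}$.

The algorithm keeps a table $x(1),x(2),\dots$ and first-in, first-out queues $Q_1,\dots,Q_n$. A vector in a queue is *waiting*. To *generate* $y$ is to append $y$ to the table, mark the group element $\alpha(y)$, and append $y+e_j$ to $Q_j$ for each $j\le\rho(y)$.

ALGORITHM. Generate $0$. Repeat the following instructions until $\alpha_0$ is marked, and then return the vector that marked it.

1. If every queue is empty, stop and report that (I) is infeasible. Otherwise remove the cheapest of the vectors at the fronts of the queues, breaking ties in favor of the lowest-numbered queue. Call this vector $y$.
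2. If $\alpha(y)$ is already marked, discard $y$. Otherwise generate $y$.

Table 1 shows the run on (I′).

TABLE 1

| $y$ | $cy$ | $\alpha(y)$ | Action | $Q_1$ afterwards | $Q_2$ afterwards |
|---|---|---|---|---|---|
| (0,0) | 0 | 0 | generate | (1,0) | (0,1) |
| (1,0) | 2 | 1 | generate | (2,0) | (0,1) |
| (2,0) | 4 | 2 | generate | (3,0) | (0,1) |
| (0,1) | 5 | 3 | generate | (3,0), (1,1) | (0,2) |
| (3,0) | 6 | 3 | discard | (1,1) | (0,2) |
| (1,1) | 7 | 4 | generate, stop | (2,1) | (0,2) |

## 4. Dominated solutions and upper bounds

A waiting vector may optionally be discarded, at any time, in either of two cases:

- **(A)** Its group element is already marked.
- **(B)** It is $\ge$ a vector previously discarded by instruction 2 or by (A).

Every run of the algorithm in [6, § 4] is a run of this procedure. Glover stores $r_i=\rho(x(i))$ and represents $Q_j$ by a pointer $t_j$ into the table. The queue consists of the vectors $x(i)+e_j$ with $i\ge t_j$ and $r_i\ge j$, where we take $r_1=n$. His set $T$ indexes the nonempty queues, and his $N_j$ is the cost of the front of $Q_j$.

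His instructions 1 and 2 are then ours. His instruction 3 advances a pointer to the next vector of its queue that survives (A) and the upper bounds. His instruction 4 places successors of the new vector in empty queues, subject to the same tests. Finally, he imposes the upper bound $x_j\le h-1$ when $he_j$ is found to have a marked group element, and this is a case of (B).

## 5. The accelerated algorithm

The algorithm of [6, § 5] seeks an optimal solution as a sum of two generated vectors. Assume $\alpha_0\ne0$, since otherwise $0$ solves (I). Remove the stop at $\alpha_0$ and make the following additions.

Suppose that, just after $y$ is generated, the element $\alpha_0-\alpha(y)$ has been marked by a vector $w$, possibly $y$ itself. Then $\{w,y\}$ is a *matched pair*, and $w+y$ is feasible. Let $x'$ be the cheapest such sum found so far. We call $y$ *unrecorded*, because Glover omits it from his table. All other generated vectors are *recorded*. A waiting vector may now also be discarded in a third case:

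- **(C)** It is $\ge$ a member of a matched pair.

This covers each of Glover's options for suppressing descendants of $w$ and $y$, and the upper bounds obtained from them.

Once $x'$ exists, a stopping test precedes each execution of instruction 1. If the queues are empty, return $x'$. Otherwise let $N$ be the least cost of a front vector, and put

$$
\gamma=\max\{cz: z\text{ recorded},\ cz<cx'-N\},\qquad c_m=\max\{c_j:c_j<cx'\}.
$$

Return $x'$ if either set is empty or if $N-\gamma>c_m$. Glover also allows $c_m=\max_j c_j$, which can only delay the stop.

## 6. Theorems and proofs

Write $x\prec y$, and say that $x$ is *earlier* than $y$, if $cx<cy$, or if $cx=cy$ and the first nonzero component of $x-y$ is positive. This is a total order, and adding the same vector to both sides preserves it. Since the costs are positive, $x\prec x+e_j$, and only finitely many vectors precede any given one.

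Each group element $g$ in the range of $\alpha$ therefore has an earliest vector $x$ with $\alpha(x)=g$. We call it the *leader* of $g$. It is optimal for (I) with right-hand side $g$.

**LEMMA 1.** *If $y$ is a leader and $x\le y$, then $x$ is a leader.*

*Proof.* If $w\prec x$ and $\alpha(w)=\alpha(x)$, then $w+(y-x)$ precedes $y$ and has the same group element. ∎

**LEMMA 2.** *Whichever waiting vectors are discarded, every waiting vector is later than every generated vector. The table is increasing, and instruction 1 removes the earliest waiting vector.*

*Proof.* The first assertion holds at the start. Suppose it has held so far. Then the table is increasing, and hence so is $Q_j$, which is a subsequence of $x(1)+e_j,\ x(2)+e_j,\dots$. Every vector in $Q_j$ has its first nonzero component in position $j$. So, of two front vectors with equal cost, the one in the lower-numbered queue is earlier. Thus instruction 1 removes the earliest waiting vector $y$. If $y$ is generated, both its successors and the vectors still waiting are later than $y$, so the first assertion persists. Discarding cannot disturb it. ∎

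**THEOREM 1.** *Let all $c_j>0$. With any use of (A) and (B), the algorithm returns an optimal solution of (I), or correctly reports infeasibility, after generating at most $D$ vectors. Each generated vector is optimal for its own right-hand side. If the stop at $\alpha_0$ is suppressed, the algorithm generates exactly the leaders, in increasing order.*

*Proof.* It suffices to prove the last assertion. No group element is marked twice, so at most $D$ vectors are generated and at most $nD$ enter the queues. The queues therefore eventually become empty.

By Lemma 2, a vector discarded by instruction 2 or by (A) is later than the vector that marked its group element, so it is not a leader. By Lemma 1, neither is a vector discarded by (B). Hence every leader that enters a queue is generated.

Now $0$ is generated, and the predecessor of a nonzero leader is a leader. Induction on $\sum_j x_j$ shows that every leader $x$ is generated. Nothing else is, because no element is marked twice. The order is increasing by Lemma 2. ∎

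This completes the proof of the main theorem. We turn to the accelerated algorithm.

Suppose (I) is feasible and $\alpha_0\neq0$. Among pairs of leaders $u\preceq v$ for which $u+v$ is optimal, choose one with $v$ earliest. Such pairs exist, for example $0$ and the leader of $\alpha_0$. Note that $v\neq0$. By Theorem 1, $u$ and $v$ are the vectors $x(a)$ and $x(b)$ of [6, Lemma 6].

**LEMMA 3.** *Suppose $w\prec v$, $w'\prec v$, and $w+w'$ is feasible. Then* (i) *$w+w'$ is not optimal, and* (ii) *$w\not\le u+v$.*

*Proof.* If $w+w'$ were optimal, replacing $w$ and $w'$ by the leaders of their group elements would contradict the choice of $v$. This proves (i).

If $w\le u+v$, then $u+v-w$ and $w'$ have the same group element. Its leader $\ell$ satisfies $\ell\preceq w'\prec v$ and $c\ell\le c(u+v-w)$. Thus $w+\ell$ is optimal, contrary to (i). ∎

**THEOREM 2.** *Let all $c_j>0$ and $\alpha_0\ne0$, and allow any use of (A), (B) and (C). If (I) is infeasible, the accelerated algorithm reports this. Otherwise it generates $u$ and $v$ and returns an optimal solution.*

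*Proof.* If (I) is infeasible, no pair is ever matched and Theorem 1 applies. Otherwise let
$$P=\{s:\ s\le u\ \text{ or }\ s\le v\}.$$
Every $s\in P$ is a leader and satisfies $s\preceq v$.

First ignore the stopping test and run until the queues are empty. As before, no leader is discarded by instruction 2, (A) or (B). Suppose $s\in P$ were discarded by (C). By Lemma 2, both members of the matched pair would precede $s$, and hence $v$. One of them would be $\le s\le u+v$, contrary to Lemma 3(ii). The induction of Theorem 1 therefore shows that all of $P$ is generated. When $v$ is generated it is matched with $u$, and $x'$ is optimal from then on.

It remains to show that the test cannot stop the run before $v$ is generated. Consider such a moment at which $x'$ exists. If $s\in P$ is not yet generated, some vector in its chain of predecessors, possibly $s$ itself, is waiting. Hence $N\le cs$. In particular, the queues are not all empty and $N\le cv$. All generated vectors precede $v$, so $cu+cv<cx'$ by Lemma 3(i).

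Let $z$ be componentwise maximal among the generated vectors $\le u$. By Lemma 3(ii), $z$ belongs to no matched pair, so it is recorded. Also
$$cz\le cu<cx'-cv\le cx'-N.$$
Thus $\gamma$ exists and $\gamma\ge cz$. Choose an index $j$ as follows.

- If $z\ne u$, take $j$ with $z+e_j\le u$. This vector lies in $P$ and is not yet generated, so $N\le cz+c_j$.
- If $z=u$, take $j$ with $v_j>0$. Since $(u+e_j)+(v-e_j)$ is optimal and $v-e_j\prec v$, Lemma 3(i) gives $v\preceq u+e_j$. Again $N\le cv\le cz+c_j$.

In both cases $c_j\le cu+cv<cx'$. So $c_m$ exists and $N-\gamma\le c_j\le c_m$, and the run continues. ∎

*Remark 1.* Glover allows $x'$ to be initialized to a feasible unit vector. If that vector is not optimal, the proof is unchanged. If it is optimal, the returned solution is optimal whenever the run stops, which may be before $v$ is generated.

*Remark 2.* The threshold defining $c_m$ is printed in [6, § 5] as $cx'-2c(1)$, where $c(1)=cx(1)=0$. This is the threshold used above. The numerical illustration there instead substitutes $\min_j c_j$ for $c(1)$, and that variant can fail. In (I′), the vector $(2,0)$ is matched with itself, giving $cx'=8$, $N=5$ and $\gamma=2$. The variant takes $c_m=2$ and stops, although $(1,1)$ is feasible with cost $7$.

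## 7. Properties of optimal solutions

Glover obtained the first inequality below by repeatedly deleting vectors from his table. It follows directly from Lemma 1. The same count gives the second inequality, which is Gomory's [8].

**THEOREM 3.** *Let all $c_j\ge0$. For each feasible right-hand side $g$ one can choose an optimal solution $x^g$ so that*

$$
\sum_{j=1}^n\max_g x^g_j\le D-1
\qquad\text{and}\qquad
\prod_{j=1}^n(x^g_j+1)\le D\quad\text{for every such } g .
$$

*For positive costs, the leaders are such a choice.*

*Proof.* First let the costs be positive. Take $x^g$ to be the leader of $g$, and put $U_j=\max_g x^g_j$. There are at most $D$ leaders. By Lemma 1 they include the $1+\sum_jU_j$ distinct vectors $0$ and $he_j$, for $1\le j\le n$ and $1\le h\le U_j$. They also include the $\prod_j(x^g_j+1)$ vectors $\le x^g$. Both inequalities follow.

If some costs vanish, reverse the tie-breaking in $\prec$, so that the lexicographically smaller vector is earlier. The minimum cost for each feasible $g$ is attained, because reducing components modulo $D$ preserves $\alpha(x)$ and does not increase $cx$. Every nonempty subset of $\mathbb N^n$ has a lexicographically smallest member, so leaders again exist. The new order is still preserved by addition. Hence Lemma 1 and the count apply unchanged. ∎

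Finally, Theorem 3 justifies Glover's treatment of zero costs in the algorithms. Given rational $c\ge0$, scale it to be integral and replace each zero by $1/D$, obtaining $\tilde c>0$. For any feasible right-hand side, Theorem 3 supplies a $c$-optimal $x^*$ with $\sum_jx^*_j\le D-1$. If $\tilde x$ is $\tilde c$-optimal, then

$$
c\tilde x\le\tilde c\tilde x\le\tilde cx^*<cx^*+1 .
$$

By integrality, $\tilde x$ is also $c$-optimal. Thus either algorithm, run with $\tilde c$, solves (I) for the original costs.
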